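# Fixed-Length Random Inputs for Unpredictable Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, He, Li and Duan design a random input that makes one linear system hard to predict, and then give such inputs to the agents of a formation. We ask which distribution the agents should use when the attacker aims at their centroid, so that only a sum of $N$ independent inputs in $\mathbb R^m$, $m\ge2$, matters. In two settings with a variance budget, the answer is an input of fixed length and uniformly random direction.

First, let $N\ge4$ be even, let the agents share a symmetric distribution, and let an attacker who knows the state have a vanishing hit radius. The spherical distribution is then the unique optimum, except for exactly six pairs $(m,N)$. The thresholds are 12 agents in the plane, 6 in dimensions three and four, and 4 in higher dimensions. Optimality persists under isotropic Gaussian estimation errors of any variance.

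Second, among isotropic distributions, the sphere is exactly optimal at a positive hit radius. This holds for either parity of $N$, unequal weights and non-identical distributions, provided that the radius, the isotropic estimation error and each weight are small relative to the total noise.

## 1 Introduction

An attacker who predicts the next position of a robot can intercept it. Qu, He, Li and Duan [1], extending [2], counter this by adding a random term to the control. They choose its distribution, under a covariance bound, to minimize the probability that the best prediction lands within a given radius of the output. They then combine the design with cooperative control.

This paper considers an attacker whose target is the formation itself.

### 1.1 Motivations and Challenges

A jointly carried load, or the point at which a jammer is aimed, is located at an average of the agents' positions. If the agents randomize independently, the prediction error of this average is a sum of independent vectors. A flat density, which suits one agent, does not remain flat after convolution. Hence, *which distribution should each agent use to make the group unpredictable?* Moreover, *how much of the advantage over Gaussian noise reported in [1] is left?*

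There are two difficulties. The objective is the maximum of an $N$-fold convolution, so it is nonlinear in the unknown distribution even for a fixed prediction. Also, the optimizer may depend on $N$, contain rare large jumps, or have no density. Central limit expansions for a fixed distribution therefore cannot identify it.

### 1.2 Key Idea and Contributions

We view the attacker's success as a function of the *squared length* of one agent's input. If this function lies above its tangent at the variance budget, randomizing the length cannot help. The contributions are as follows.

- For a common symmetric distribution, even $N$, vanishing radius and exact state estimates, we find all pairs $(m,N)$ with $m\ge2$ for which the sphere is optimal (Theorem 1). For these pairs it stays optimal under isotropic Gaussian estimation errors of unknown variance.
- For isotropic distributions, we prove exact optimality at positive radius when the radius, the estimation error and each weight are relatively small (Theorem 2).
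- For a common symmetric distribution, vanishing radius and exact state estimates, the best possible gain over Gaussian noise is $O(1/N)$. For even $N$ we obtain its leading constant (Corollary 1).

### 1.3 Related Works

#### 1.3.1 Noise design

The design in [1] uses uniform distributions on boxes and a numerical search over radially nonincreasing densities. Neither class contains the optimum found here. A scalar version of the probability metric is studied in [3].

For one or two agents and vanishing radius, our problem reduces to maximizing a Rényi entropy under a moment constraint. The known solutions are the uniform density on a ball and the Epanechnikov density $c(R^2-\|z\|^2)_+$, respectively [4].

#### 1.3.2 Densities of sums

Rogozin's inequality and its extension [5] bound the peak density of a sum from above. A variational problem for Rényi entropies of convolution powers, under a different constraint, appears in [6]. The closest result in our direction is that of Bobkov and Marsiglietti [7], who expand the peak density in $1/N$ for a fixed scalar distribution. We optimize over distributions at finite $N$, and know of no earlier exact solution for $N\ge3$.

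Sums of spherical vectors are Pearson's random walks, whose densities are studied in [8]. Our Lemma 1(i) is a form of Schoenberg's dimension walk, see [9, Theorem 3.1]. The two-step convexity used below also follows from [9, Theorem 1.3]. Convexity in a squared radius is a familiar tool for moment inequalities [10]. The last step of Appendix B is Lindeberg's replacement method.

### 1.4 Organization

Section 2 formulates two problems, and Section 3 gives the optimality results. Section 4 relates them to existing controllers, Section 5 compares distributions, and Section 6 concludes. The two theorems are proved in the appendices.

## 2 Preliminaries and Problem Formulation

### 2.1 Formation and Prediction Models

Consider $N$ agents
$$x_i(k+1)=Ax_i(k)+B\big(u_i(k)+u_{e,i}(k)\big),\qquad y_i(k)=Cx_i(k)\in\mathbb R^m,$$
where $m\ge2$ and $CB$ has rank $m$. Here $u_i$ is the nominal cooperative input. The vectors $\theta_i=CBu_{e,i}(k)$ are independent of each other and of the past. We choose the unit of length so that the budget is
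$$\mathbb E\|\theta_i\|^2\le1. \tag{1}$$
We do not require $\theta_i$ to have a density or independent coordinates.

The attacker predicts $\sum_i a_iy_i(k+1)$, with nonzero weights $a_i$. Its error is $S-c$, where
$$S=\varepsilon+\sum_{i=1}^Na_i\theta_i .$$
The offset $c$ is chosen by the attacker. The vector $\varepsilon$ is its error about the nominal motion. As in [1], $\varepsilon$ is independent of the $\theta_i$ and its distribution is treated as given. Exact knowledge of the state and the nominal input means $\varepsilon=0$.

The probability metric and its small-radius limit are
$$Q_\alpha=\sup_c\mathbb P(\|S-c\|\le\alpha),\qquad H=\lim_{\alpha\to0}Q_\alpha/V_\alpha,$$
where $V_\alpha$ is the volume of a ball of radius $\alpha$. Thus $H$ is the essential supremum of the density of $S$, and $H=\infty$ if $S$ has no bounded density.

### 2.2 Spherical Inputs

Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^m$. We call such vectors *spherical*. A vector is *symmetric* if it has the same distribution as its negative, and *isotropic* if its distribution is rotation invariant.

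For a frequency $\zeta\in\mathbb R^m$, write
$$t=\|\zeta\|,\qquad x=\frac{t^2}{2m},\qquad d\lambda=(2\pi)^{-m}d\zeta,\qquad \nu=\frac m2-1 .$$
Let $\Omega_d(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t)$. The characteristic function of $\xi$ is $g(x)=\Omega_m(t)$, and
$$g'(x)=-\Omega_{m+2}(t),\quad g''(x)=\frac m{m+2}\Omega_{m+4}(t),\quad |\Omega_d|\le1,\quad \Omega_d(t)\ge1-\frac{t^2}{2d}. \tag{2}$$
At infinity, $\Omega_d$ oscillates with amplitude of order $t^{-(d-1)/2}$.

If $S$ has a nonnegative characteristic function $\psi$, then
$$H=\int\psi\,d\lambda\in(0,\infty]. \tag{3}$$
Indeed, Fourier inversion gives "$\le$". Conversely, $\int\psi e^{-\tau x}d\lambda$ is the expectation of a Gaussian density at $S$, so it is at most $H$. Let $\tau\downarrow0$.

### 2.3 Problem of Interest

- $\mathbf P_A$: with $a_i=1$, minimize $H$ over identically distributed symmetric $\theta_i$ satisfying (1).
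- $\mathbf P_B$: for given weights and $\alpha>0$, minimize $Q_\alpha$ over isotropic $\theta_i$ satisfying (1). Their distributions may differ.

Up to scaling, the target in $\mathbf P_A$ is the centroid. Symmetry is a standing assumption of [1], and its numerical design uses isotropic distributions.

## 3 Optimal Inputs for a Formation

### 3.1 Optimal Distribution of $\mathbf P_A$

Define
$$N_2=12,\qquad N_3=N_4=6,\qquad N_m=4\quad(m\ge5).$$

**Theorem 1.** *Let $m\ge2$ and let $N$ be even.*

*(i) Let $\varepsilon$ be zero or an isotropic Gaussian vector of any variance. If $N\ge N_m$, the spherical distribution is the unique solution of $\mathbf P_A$.*

*(ii) If $\varepsilon=0$ and $N<N_m$, the spherical distribution does not solve $\mathbf P_A$.*

*Proof.* See Appendix A. ∎

Apart from $N=2$, the exceptional pairs $(m,N)$ are therefore
$$(2,4),\ (2,6),\ (2,8),\ (2,10),\ (3,4),\ (4,4).$$

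Part (i) rests on the following criterion. Write the characteristic function of $\varepsilon$ as $w=e^{-vx}$, with $v\ge0$.

**Proposition 1.** *Let $N$ be even, let $n=N-1$, and suppose that $g^n$ is $\lambda$-integrable. Put*
$$f(s)=\int g(x)^n\,g(sx)\,w\,d\lambda,$$
*so that $f(\|z\|^2)$ is the density of $\varepsilon+\xi_1+\dots+\xi_n$. If, for some real $\ell$,*
$$f(s)\ge f(1)+\ell(s-1)\qquad\text{for all }s\ge0, \tag{4}$$
*then the spherical distribution is the unique solution of $\mathbf P_A$.*

*Proof.* Since $f$ is bounded, $\ell\le0$. The characteristic function $\varphi$ of an admissible $\theta$ is real. As $N$ is even,
$$\varphi^N-g^N\ge Ng^n(\varphi-g),$$
with equality only where $\varphi=g$. Multiply by $w$ and integrate. By (3), Fubini's theorem and (4),
$$H(\theta)-H(\xi)\ge N\big(\mathbb Ef(\|\theta\|^2)-f(1)\big)\ge N\ell\,(\mathbb E\|\theta\|^2-1)\ge0 .$$
The first inequality is strict unless $\varphi\equiv g$. ∎

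With $\varepsilon=0$, isotropic Gaussian inputs that use the full budget give $H_G=(m/(2\pi N))^{m/2}$.

**Corollary 1.** *Fix $m\ge2$ and $\varepsilon=0$, and let $H^*$ be the infimum in $\mathbf P_A$. As $N\to\infty$ through even values,*
$$H^*/H_G=1-\frac m{4N}+O(N^{-2}).$$
*Through odd values, $H^*/H_G=1-O(1/N)$.*

*Proof.* For large even $N$, $H^*=\int g^Nd\lambda$. By (2), $\log g=-x-x^2/(m+2)+O(x^3)$. Under the probability measure proportional to $e^{-Nx}d\lambda$, the mean of $x^2$ is $m(m+2)/(4N^2)$. Laplace's method gives the first claim. Adding an independent summand cannot increase $H$, so the second claim follows from the first at $N+1$. ∎

**Remark 1.** Symmetry matters. For a fixed distribution with bounded density and all moments, maximizing the local Edgeworth expansion [11, §19] gives
$$H/H_G=1+\frac1N\Big(\frac18\sum_{i,j}\kappa_{iijj}-\frac1{12}\sum_{i,j,k}\kappa_{ijk}^2\Big)+o(1/N).$$
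Here the covariance is $I/m$ and the $\kappa$ are standardized cumulants; for $m=1$ see [7]. For the vertices of a regular simplex, slightly blurred by Gaussian noise, the bracket is close to $-m(m+2)/12<-m/4$. Such skewed inputs beat the sphere for large $N$.

### 3.2 Optimal Distribution of $\mathbf P_B$

For isotropic inputs, the parity condition and the limit $\alpha\to0$ can both be removed when no agent dominates.

**Theorem 2.** *For each $m\ge2$ there is $\delta_m>0$ with the following property. Let $\varepsilon$ be isotropic, let $\alpha>0$, and suppose that*
$$\max_i a_i^2+\alpha^2+\mathbb E\|\varepsilon\|^2\le\delta_m\sum_ia_i^2 . \tag{5}$$
*Then $(\theta_1,\dots,\theta_N)$ solves $\mathbf P_B$ if and only if every $\theta_i$ is spherical.*

*Proof.* See Appendix B. ∎

**Remark 2.** The optimality in Theorem 2 is exact, but the proof gives no value for $\delta_m$. With $a_i=1$, condition (5) allows radii up to a constant times $\sqrt N$. It therefore includes hit probabilities that do not tend to zero with $N$.

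**Remark 3.** Protecting the group and protecting a member are different objectives. When $\varepsilon=0$, a spherical input confines the agent's own next output to a sphere, so its individual peak density is infinite.

## 4 Combined with Existing Control Framework

### 4.1 Combined with Cooperative Control

Each agent draws a standard Gaussian vector $G_i$ and applies
$$u_{e,i}=(CB)^\dagger G_i/\|G_i\| .$$
This input is bounded and needs no communication. Its covariance equals that of the Gaussian input $(CB)^\dagger G_i/\sqrt m$. Under linear feedback, the two inputs thus incur the same LQR and formation costs, as computed in [1, Section 4].

### 4.2 Combined with Multi-Step Prediction

Consider one double integrator as in [1, Section 5], with known state and a nominal input fixed in advance. Since $CA^lB=(2l+1)CB$, the $\tau$-step prediction error has weights $1,3,\dots,2\tau-1$. They satisfy
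$$\sum a_l^2\ge\tau^3,\qquad \max a_l^2\le\frac3\tau\sum a_l^2 .$$
Theorem 2 applies if $\tau\ge6/\delta_m$ and $\alpha^2\le\delta_m\tau^3/2$. Spherical inputs are then optimal among isotropic inputs that are independent over time.

## 5 Numerical Comparison

For $m=3$, the classical density of $\xi_1+\dots+\xi_n$ at radius $r$ is (see [8, §2.2])
$$\frac1{2^{n+1}\pi(n-2)!\,r}\sum_{k}(-1)^k\binom nk(n-2k-r)_+^{\,n-2}. \tag{6}$$
The table gives $H$ for $\varepsilon=0$ and three distributions with covariance $I/3$.

| Distribution | $N=6$ | $N=8$ | $N=10$ |
|---|---|---|---|
| Sphere (optimal) | $\frac1{16\pi}\approx0.01989$ | $\frac1{24\pi}\approx0.01326$ | $\frac{35}{1152\pi}\approx0.00967$ |
| Cube [1, Theorem 2] | $0.02080$ | $0.01377$ | $0.00997$ |
| Gaussian | $0.02245$ | $0.01458$ | $0.01043$ |

For example, a sum of six i.i.d. symmetric vectors in $\mathbb R^3$ satisfying (1) has peak density at least $1/(16\pi)$. Equality holds only for Pearson's walk.

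## 6 Conclusion

In the settings of Theorems 1 and 2, a formation is least predictable when its agents randomize only the direction of their inputs. In $\mathbf P_A$ with exact state estimates, the gain over Gaussian noise vanishes as the formation grows. We have not determined the optimum for the six exceptional pairs, for odd $N$ without isotropy, or for skewed inputs.

## Appendix A. Proof of Theorem 1

### A.1 Facts on Bessel functions

We use the following standard facts and tabulated values [12, Chapter 10], [13, Chapters 13 and 15].

**(B1)** If $z_k$ are the positive zeros of $\Omega_d$, then $\Omega_d(t)=\prod_k(1-t^2/z_k^2)$ and $\sum z_k^{-2}=1/(2d)$. For $d=2$, $\sum z_k^{-4}=1/32$.

**(B2)** Let $z<z'$ be the first positive zeros of $J_\nu$ and $J_{\nu+1}$, and let $\kappa=-\Omega_m(z')$. Then $\Omega_{m+4}>0$ on $[0,z']$, and $|\Omega_m|\le\kappa$ on $[z,\infty)$.

- For $m=2$: $2.404<z<2.405$, $z'>3.83$ and $\kappa<0.403$.
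- For $m=4$: $z>3.83$, $z'>5.13$ and $\kappa<0.133$.

For all $t>0$, $|J_1(t)|<0.59$, $|J_2(t)|<1/2$ and $|J_3(t)/t|<1/8$.

**(B3)** Put $q=\frac{\pi t}2(J_\nu^2+Y_\nu^2)$. Then
$$|J_\nu(t)|=\sqrt{2q/(\pi t)}\,|\sin\phi|,\qquad \phi(z)=0,\qquad \phi'=1/q .$$
For $\nu=0$, we have $1-1/(8t^2)\le q\le1$ and $t-\phi\to3\pi/4$. Hence $3\pi/4+\phi\le t\le z+\phi$ for $t\ge z$.

For $\nu=1$, we have $1\le q\le1+3/(8t^2)$. Hence $q<1.026$ and $t\ge z+\phi$ for $t\ge z$.

### A.2 Below the threshold

We prove (ii). If $N=2$ or $(m,N)=(2,4)$, then $\int g^Nd\lambda=\infty$, and Gaussian inputs do better.

In the other cases this integral is finite. Consider the admissible input $(\xi+\sqrt{\tau/m}\,G)/\sqrt{1+\tau}$, where $G$ is an independent standard Gaussian vector. By (3),
$$H=(1+\tau)^{m/2}\int g^Ne^{-N\tau x}d\lambda .$$
By monotone convergence, the right derivative at $\tau=0$ is $\int(m/2-Nx)g^Nd\lambda$. It equals $-\infty$ when $N(m-1)/2\le m+2$. This covers $(2,6)$, $(2,8)$, $(3,4)$ and $(4,4)$.

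For $(2,10)$, we must show that
$$\int_0^\infty J_0^{10}\,(0.4t-t^3)\,dt<0. \tag{7}$$
Integration by parts and $J_2=2J_1/t-J_0$ turn the part over $[0,z]$ into $\int_0^zJ_0^9J_2t^3dt$. On this interval, (B1) gives $J_0\le e^{-x-x^2/4}$ and $J_2\le\frac x2e^{-x/3}$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, this part is at most
$$4\int_0^\infty x^2e^{-28x/3}\Big(1-\frac94x^2+\frac{81}{32}x^4\Big)dx=8b^3\big(1-27b^2+911.25\,b^4\big)<0.008,$$
where $b=3/28$.

For $t\ge z$, (B3) gives $q^6(1-0.4/t^2)\ge1-1.15/t^2$. The function $h(t)=t^{-2}-1.15t^{-4}$ is decreasing and convex there. Apply Jensen's inequality on each period of $\sin^{10}\phi$, and use $z+\pi/2<4$. Then
$$\int_z^\infty J_0^{10}(t^3-0.4t)\,dt\ge\Big(\frac2\pi\Big)^5\int_0^\infty h(z+\phi)\sin^{10}\phi\,d\phi\ge\Big(\frac2\pi\Big)^5\frac{63\pi}{256}\sum_{k\ge0}h(4+k\pi).$$
By convexity, the sum is at least
$$h(4)+\tfrac12h(4+\pi)+\tfrac1\pi\int_{4+\pi}^\infty h\,dt>0.1118 .$$
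The right side of the previous display therefore exceeds $0.009$. This proves (7), and hence (ii).

It remains to verify (4) for odd $n\ge N_m-1$. In all these cases $n(m-1)/2>m$, so $g^n$ is integrable.

### A.3 Dimensions $m=3$ and $m\ge5$

Let $\mathcal C$ be the class of probability densities $f(\|y\|^2)$ on $\mathbb R^m$ with $f$ convex on $(0,\infty)$. We call $f$ the *profile*. Isotropic Gaussian densities belong to $\mathcal C$.

**Lemma 1.** *(i) The class $\mathcal C$ is closed under convolution.*

*(ii) If $X$ has a density in $\mathcal C$ and is independent of $\xi$, then the profile of $X+\xi$ is convex on $[m/(m-1),\infty)$.*

*Proof.* (i) A convex profile decreases to zero, so it is a positive mixture of the functions $(u-s)_+$, $u>0$. Up to normalization, $(u-\|y\|^2)_+$ is the density of the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt u$ in $\mathbb R^{m+4}$. Thus $\mathcal C$ consists exactly of the projections of isotropic distributions on $\mathbb R^{m+4}$ with no atom at zero. These are closed under convolution.

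(ii) Let $\tilde f$ be the profile of $X+\xi$, and let $s=r^2>1$. Locally in $s$, only the values of $f$ on a compact subset of $(0,\infty)$ matter. By uniform approximation we may take $f$ smooth and convex. We have
$$(\partial_1^2-\partial_2^2)f(\|y\|^2)=4(y_1^2-y_2^2)f''(\|y\|^2).$$
Apply this operator to the convolution at $(r,0,\dots,0)$, and condition on the first coordinate $U$ of $\xi$. This gives
$$s\tilde f''(s)=\mathbb E\Big[\Big((r+U)^2-\frac{1-U^2}{m-1}\Big)f''(s+1+2rU)\Big].$$
By the Cauchy–Schwarz inequality, $(r+U)^2+U^2/(m-1)\ge s/m$. The integrand is therefore nonnegative for $s\ge m/(m-1)$. ∎

Let $f_n$ be the profile of $\xi_1+\dots+\xi_n$. If $f_n$ is convex, Lemma 1(i) shows that the function $f$ of Proposition 1 is convex, and (4) follows. Again by Lemma 1(i), it suffices to prove convexity for $n=4,5,6,7$ when $m=3$, and for $n=2,3$ when $m\ge5$.

**The case $m=3$.** We use (6), with $r=\sqrt s$, and omit positive constant factors.

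The profile $f_4$ equals $8-3r$ for $r\le2$ and $(4-r)_+^2/r$ for $r\ge2$. It is $C^1$ on $(0,\infty)$ and each piece is convex in $s$, so it is convex.

By Lemma 1(ii), applied successively, it suffices to check $f_5,f_6,f_7$ for $r\le5/4$, since $(5/4)^2>3/2$. On this range,
$$f_5=30-6s+10\frac{(r-1)_+^3}r,\qquad f_6=192-48s+10s^{3/2},$$
$$f_7=1540-280s+20s^2-35\frac{(r-1)_+^5}r .$$
For $r\ge1$, the second $s$-derivative of $(r-1)^3/r$ is $\frac34s^{-5/2}(s-1)\ge0$. That of $(r-1)^5/r$ is at most $5(r-1)^3\le5/64$. All three profiles are convex.

**The case $m\ge5$.** The two-step profile is proportional to $s^{-1/2}(4-s)_+^{(m-3)/2}$. It is a product of nonnegative, nonincreasing convex functions, so it is convex.

Write $F=f_3$. It is positive on $[0,9)$. It is $C^1$ on $(0,\infty)$, because the differentiated Fourier integrand is $O(t^{2-m})$ in polar coordinates. It is analytic on $[0,1)$, because the two-step density is analytic for $0<\|y\|<2$.

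We first derive a differential equation for $F$; compare [8, (26)]. With $D=t\,d/dt$, Bessel's equation is $(D^2+2\nu D+t^2)\Omega_m=0$. The functions $u_k=\Omega_m^{3-k}(D\Omega_m)^k$ thus satisfy
$$(D+2\nu k)u_k=(3-k)u_{k+1}-kt^2u_{k-1},\qquad 0\le k\le3 .$$
Eliminating $u_1,u_2,u_3$ gives
$$\big[D(D+2\nu)(D+4\nu)(D+6\nu)+t^2L(D)+9t^4\big]\Omega_m^3=0,$$
where $L(D)=10D^2+20(3\nu+1)D+12(3\nu+1)(2\nu+1)$.

The Fourier transform replaces $t^2$ by $-\Delta$ and $D$ by $-E-m$, where $E=y\cdot\nabla$. On radial distributions, $(E+2)(E+m)=\Delta\circ r^2$ with $r=\|y\|$. Consequently
$$\big[r^2(E+2-2\nu)(E+2-4\nu)-L(-E-m)+9\Delta\big]F(r^2)$$
is harmonic. It has compact support, so it vanishes. In the variable $s$, this reads
$$A_2F''+A_1F'+A_0F=0, \tag{8}$$
where
$$A_2=s(s-1)(s-9),\qquad A_1=9(\nu+1)+10(\nu-2)s-3(\nu-1)s^2,$$
$$A_0=(2\nu-1)\big((\nu-1)s+\nu+3\big).$$
In particular, $F$ is smooth on $(1,9)$. Differentiating (8) and eliminating $F'$ yields
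$$A_2A_1F'''+\big[A_1(A_2'+A_1)-A_2(A_1'+A_0)\big]F''=(2\nu-1)WF, \tag{9}$$
with
$$W=2(\nu-2)\big((\nu-1)s+\nu+3\big)^2+4(\nu^2+7\nu-6).$$

Both $A_1$ and $W$ are positive on $[0,5/4]$. Indeed, $A_1$ is concave, $A_1(0)>0$ and $A_1(2)=17\nu-19>0$. Positivity of $W$ is clear for $\nu\ge2$. For $\nu=3/2$, we have $W=27-(s+9)^2/4>0$.

Thus, at a zero of $F''$ in $(0,1)\cup(1,5/4]$, equation (9) shows that $F'''$ has the strict sign of $A_2$.

At $s=0$, (9) gives $F''(0)>0$. A first zero of $F''$ in $(0,1)$ would have $F'''\le0$, whereas $A_2>0$ there. Hence $F''>0$ on $[0,1)$.

By Lemma 1(ii), $F$ is convex on $[5/4,\infty)$. If $F''$ were negative somewhere in $(1,5/4)$, its next zero would lie in $(1,5/4]$ and have $F'''\ge0$. This is impossible because $A_2<0$ there. As $F$ is $C^1$ at $1$, it is convex.

### A.4 Dimensions $m=2$ and $m=4$

Here we prove (4) directly, by showing that the frequencies below the first Bessel zero outweigh all the others. Fix the following constants.

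| | $n_0$ | $a$ | $x_*$ |
|---|---|---|---|
| $m=2$ | $11$ | $1.44$ | $0.64$ |
| $m=4$ | $5$ | $1.8$ | $1$ |

Define
$$R(x,s)=g(sx)-g(x)-xg'(x)(s-1),\qquad \omega(s)=\min\{(s-1)^2,\,2|s-1|\}.$$
Taylor's formula gives
$$R(x,s)=x^2(s-1)^2\int_0^1(1-u)\,g''\big(x(1-u+us)\big)\,du. \tag{10}$$

**Low frequencies.** Let $x'=z'^2/(2m)$, which exceeds $3$. By (B2), $\bar g(x)=g(\min\{x,x'\})$ is convex and $\bar g\le g$. Define $\bar R$ from $\bar g$ in the same way as $R$. For $t\le z$, we have $R\ge\bar R\ge0$.

For $x\le1$ and $s\le3$, we have $R=\bar R$. By (2) and (10), $R\ge c(x)(s-1)^2$ on this range, where
$$c(x)=\frac{mx^2}{2(m+2)}\Big(1-\frac{5mx}{3(m+4)}\Big).$$
By convexity, $\bar R(x,s)/(s-1)$ is nondecreasing for $s>1$. Therefore
$$R(x,s)\ge c(x)\,\omega(s)\qquad(x\le1,\ s\ge0). \tag{11}$$

Since $a\le z^2/(2m)$, (B1) and Bernoulli's inequality give $g(x)\ge(1-x/a)^a$ for $x\le a$. At $x_*$ this bound exceeds $0.42$ for $m=2$ and $0.23$ for $m=4$. Hence $g>\kappa$ on $[0,x_*]$.

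Put
$$M=\int_{x\le x_*}g(x)^{n_0}c(x)\,t^{m-1}dt .$$
Insert the lower bound for $g$, evaluate the beta integrals over $[0,a]$, and subtract an upper bound for the part over $[x_*,a]$.

For $m=2$, we have $t\,dt=2\,dx$ and $2c(x)\le0.24$, so
$$M\ge\frac{1.44^3}{16.84\cdot17.84\cdot18.84}\Big(1-\frac{2.4}{19.84}\Big)-0.24\,\frac{1.44}{16.84}\Big(\frac59\Big)^{16.84}>4.62\cdot10^{-4}.$$
For $m=4$, we have $t^3dt=32x\,dx$, and $x^3(1-5x/6)\le1/6$ for $x\ge1$, so
$$M\ge\frac{32}3\Big[\frac{1.8^4}{2860}\cdot\frac47-\frac16\cdot\frac{1.8}{10}\Big(\frac49\Big)^{10}\Big]>0.0222 .$$

**High frequencies.** The quantity $xg''(x)$ equals $J_2(t)$ for $m=2$ and $4J_3(t)/t$ for $m=4$. Its modulus is at most $1/2$ by (B2). Hence (10) gives $|R|\le\frac x2(s-1)^2$.

For $t\ge z$, (B2) also gives $|g'|\le1/2$, so $|R|\le x(s-1)$ when $s\ge1$. Together,
$$|R(x,s)|\le\tfrac x2\,\omega(s)\qquad(t\ge z,\ s\ge0). \tag{12}$$

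Put $T=\int_z^\infty|g|^{n_0}\frac x2\,t^{m-1}dt$. For a convex integrable function $h$,
$$\int_0^\infty|\sin\phi|^{n_0}h(\phi)\,d\phi\le\Big(\frac1\pi\int_0^\pi\sin^{n_0}\phi\,d\phi\Big)\int_0^\infty h(\phi)\,d\phi .$$
To see this, symmetrize $h$ about the midpoint of each period and apply Chebyshev's integral inequality. Combining this bound with (B3), we get for $m=2$
$$T=\frac18\int_z^\infty|J_0|^{11}t^3dt\le\frac18\Big(\frac2\pi\Big)^{11/2}\frac{512}{693\pi}\cdot\frac23\Big(\frac{3\pi}4\Big)^{-3/2}<4.53\cdot10^{-4},$$
and for $m=4$
$$T=2\int_z^\infty|J_1|^5dt\le2\Big(\frac2\pi\Big)^{5/2}1.026^{7/2}\,\frac{16}{15\pi}\cdot\frac23\,3.83^{-3/2}<0.0214 .$$
In both dimensions $M>T$.

**Conclusion.** Let $n\ge n_0$ be odd, and let $K$ be $\kappa^{n-n_0}$ times the value of $w$ at $t=z$. The factor $g^{n-n_0}w$ is nonnegative. It is at least $K$ for $x\le x_*$ and at most $K$ for $t\ge z$. By (11), (12) and $R\ge0$ on $t\le z$,
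$$\int_0^\infty g^n\,w\,R(x,s)\,t^{m-1}dt\ge K(M-T)\,\omega(s)\ge0 .$$
This is (4) with $\ell=\int g^nxg'w\,d\lambda$, which converges absolutely because $T<\infty$. Proposition 1 completes the proof. ∎

## Appendix B. Proof of Theorem 2

Put $b_i=a_i^2$ and rescale so that $\sum b_i=1$. Suppose that no $\delta_m$ works. Then there is a sequence of instances in which $\max b_i$, $\alpha$ and $\mathbb E\|\varepsilon\|^2$ tend to zero, the $\theta_i$ are not all spherical, and
$$Q_\alpha(\theta)\le Q_\alpha(\xi). \tag{13}$$
All limits below are taken along this sequence.

By isotropy, $a_i\theta_i$ is distributed as $\sqrt{Y_i}\,\xi_i$, where all variables are independent and $\mathbb EY_i\le b_i$. For a finite vector $y$ with nonnegative entries, let
$$F(y)=V_\alpha^{-1}\,\mathbb P\Big(\Big\|\varepsilon+\sum_k\sqrt{y_k}\,\xi_k\Big\|\le\alpha\Big).$$
Let $w$ be the characteristic function of $\varepsilon+U_\alpha$, where $U_\alpha$ is independent and uniform on the ball of radius $\alpha$. Then $|w|\le1$ and $w\to1$ pointwise. Whenever the product is integrable,
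$$F(y)=\int\prod_kg(y_kx)\,w\,d\lambda .$$
We will compare $F$ with the Gaussian profile
$$h(u)=\int e^{-x}g(ux)\,d\lambda=\Big(\frac m{2\pi}\Big)^{m/2}e^{-mu/2}.$$

**Step 1: a smooth minorant of $F$.** There is $p>0$ with $|g(u)|\le(1+u)^{-p}$ for all $u\ge0$. This follows from $g'(0)=-1$, from $|g(u)|<1$ for $u>0$, and from $g(u)=O(u^{-1/4})$.

Fix $\rho\in(0,1/2)$ so small that $K=p(1/2-\rho)/\rho>m/2+2$. Let $\eta(u)=\rho u/(\rho+u)$, so that $\eta(u)\le\min\{u,\rho\}$. By concavity of the logarithm,
$$\log(1+ux)\ge\frac{\eta(u)}\rho\log(1+\rho x).$$
Hence, if $\sum_k\eta(y_k)\ge1/2$, then for every $i$
$$\prod_{k\ne i}|g(y_kx)|\le(1+\rho x)^{-K}. \tag{14}$$
The right side remains $\lambda$-integrable after multiplication by $1+x^2$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,2/3]$ and to $1$ on $[3/4,\infty)$. Put
$$\tilde F(y)=\chi\Big(\sum_k\eta(y_k)\Big)F(y).$$
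Then $0\le\tilde F\le F$. By (2) and (14), $\tilde F$ and its first two derivatives in any one variable are bounded by a constant depending only on $m$.

Suppose now that $\sum y_k\to1$ and $\max y_k\to0$. Then $\sum\eta(y_k)\to1$ and $\prod g(y_kx)\to e^{-x}$. Append one more entry $u\ge0$ to $y$. Eventually $\tilde F(y,u)=F(y,u)$ for all $u$, and dominated convergence gives
$$\tilde F(y,\cdot)\to h\quad\text{uniformly on }[0,\infty),\text{ together with two derivatives.} \tag{15}$$
If $y$ is random and the two conditions hold in probability, the uniform bounds give (15) for $\mathbb E\tilde F(y,\cdot)$.

**Step 2: the attacker's response to spherical inputs.** By isotropy, the hit probability with offset $c$ is $V_\alpha F(b,\|c\|^2)$. By (15), $F(b,\cdot)$ eventually decreases on $[0,1]$ and is smaller than $F(b,0)$ on $[1,\infty)$. Thus, eventually,
$$Q_\alpha(\xi)/V_\alpha=\tilde F(b),\qquad\text{and}\qquad \tilde F(b)\to h(0). \tag{16}$$

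**Step 3: competing inputs have no large jumps.** The vectors $\varepsilon+U_\alpha+\sum a_i\theta_i$ are tight. By (13) and (16), their densities are at most $h(0)+o(1)$. Pass to a weakly convergent subsequence. The limit has density at most $h(0)$. Since $g(u)\ge1-u$, its characteristic function satisfies
$$\psi=\lim\prod_k\mathbb Eg(Y_kx)\ge\lim\prod_k(1-b_kx)=e^{-x}.$$
By (3), $\int\psi\,d\lambda\le h(0)=\int e^{-x}d\lambda$. Hence $\psi=e^{-x}$.

Take $x=1$ and put $d_k=1-\mathbb Eg(Y_k)\in[0,b_k]$. Then $\prod(1-d_k)\to e^{-1}$, so $\sum d_k\to1$. Equivalently,
$$\sum_k(b_k-\mathbb EY_k)+\sum_k\mathbb E\big(g(Y_k)-1+Y_k\big)\to0 .$$
Both sums are nonnegative, and $g(u)-1+u\ge c\min\{u,u^2\}$ for some $c>0$. Therefore $\sum\mathbb E\min\{Y_k,Y_k^2\}\to0$. In particular, $\max Y_k\to0$ in probability.

Splitting each $Y_k$ at $1$ also gives, uniformly over index sets $I$,
$$\mathbb E\Big|\sum_{k\in I}(Y_k-b_k)\Big|\le\Big(\sum_k\mathbb EY_k^2\mathbf 1_{Y_k\le1}\Big)^{1/2}+2\sum_k\mathbb EY_k\mathbf 1_{Y_k>1}+\sum_k(b_k-\mathbb EY_k)\to0 .$$

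**Step 4: replacing the inputs one at a time.** Define
$$h_i(u)=\mathbb E\tilde F(Y_1,\dots,Y_{i-1},u,b_{i+1},\dots,b_N).$$
By Step 3, (15) applies along any choice of indices $i$. Thus $h_i\to h$ with two derivatives, uniformly in $u$ and $i$.

Eventually, every $h_i$ is strictly convex on $[0,2]$ and has negative slope at $b_i$. Its tangent at $b_i$ is also negative at $u=2$, since $h(0)+2h'(0)=(1-m)h(0)<0$. As $h_i\ge0$, it lies strictly above this tangent on $[0,\infty)\setminus\{b_i\}$.

Because $\mathbb EY_i\le b_i$, we obtain $\mathbb Eh_i(Y_i)\ge h_i(b_i)$, with equality only if $Y_i=b_i$ almost surely. At least one of these inequalities is strict. Summing over $i$ and using (16),
$$Q_\alpha(\theta)/V_\alpha\ge\mathbb EF(Y)\ge\mathbb E\tilde F(Y)>\tilde F(b)=Q_\alpha(\xi)/V_\alpha .$$
This contradicts (13). ∎
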